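# Approximate Dominating Sets of Optimal Order for Nonconvex Planar Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility is to be placed in a polygonal region with $v$ vertices so as to minimize a quasiconcave function of its position and of its gauge distances to $N$ demand points. The function is nondecreasing and $L$-Lipschitz in the distances. Let $M$ be the largest Euclidean length of a feasible distance vector and $\kappa=\max\{1,LM/\varepsilon\}$. Carrizosa, Hamacher, Klein and Nickel constructed a candidate set which contains an $\varepsilon$-optimal location and, for a fixed norm, has $O(N^2\kappa+Nv\sqrt\kappa)$ elements.

We reduce this number to $O(v+\min\{\sqrt N\kappa,\kappa^{4/3}\})$ for arbitrary norms and for gauges of bounded asymmetry, and to $O(v+\kappa\sqrt{\log(2\min\{N,\kappa\})})$ for Euclidean distances. Both bounds have optimal worst-case order if $v\ge4$ and $N\ge2$ (in the Euclidean case $N\ge9$). The lower bounds also hold for the number of queries of any adaptive, randomized algorithm which accesses the quasiconcave function through a local oracle. Without a bound on the asymmetry, $O(v\min\{N\kappa^2,\kappa^4\})$ candidates suffice, and this is optimal for fixed $v\ge4$ and $N\ge2$.

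**Key words:** Continuous Location, Gauges, Finite Dominating Sets, Approximation, Cuttings, Oracle Complexity

## 1. Introduction

Many continuous location problems become tractable once a finite dominating set (FDS) is known, that is, a finite list of sites among which an optimal one can be found. For the Weber problem with polyhedral gauges, such a list is formed by the crossings of the lines drawn through the demand points in the directions of the vertices of the unit balls [7].

Carrizosa, Hamacher, Klein and Nickel [3] extended this principle to a nonconvex model which covers attraction and repulsion as well as location-allocation problems. They replace each of the $N$ unit balls by a polygon with $O(V)$ vertices and overlay the resulting lines. Their Theorem 4 states that an $\varepsilon$-optimal location lies in a set of cardinality

$$O(N^2V^2+NVv),\tag{1.1}$$

where $v$ counts the vertices of the feasible region. For a fixed norm, $V$ has order $\sqrt\kappa$, where $\kappa$ is the relative precision $LM/\varepsilon$ defined in Section 2. The method has since been carried over to multifacility problems [11], but we know of no matching lower bound or optimal candidate set for the model of [3].

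Three other lines of work are related. Geometric branch-and-bound methods [5, 17] solve many nonconvex planar problems, and their rates of convergence are studied in [18]. Approximation schemes for functions of several objectives [8, 9, 13] apply to general feasible sets, but their size bounds are exponential in the number of objectives, which here is $N$. Finally, a single Lipschitz convex function on a square can be approximated within $\delta$ by $O(1/\delta)$ affine pieces, by the theorem of Dudley [6]. Such approximations underlie covering and cutting-plane methods for d.c. optimization [1, 16], and Pirani [15] has recently bounded the number of cuts for a smooth convex component. These bounds concern one convex function, whereas an FDS has to serve $N$ of them at once.

The purpose of this paper is to determine how many candidates are needed. Instead of approximating the gauges separately, we look for one subdivision of the plane on which the whole vector of distances is almost affine. This gives the following worst-case orders.

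| Distances | Number of candidates | Optimal for |
|---|---|---|
| arbitrary norms | $v+\min\{\sqrt N\kappa,\ \kappa^{4/3}\}$ | $N\ge2,\ v\ge4$ |
| polygonal norms, at most $V$ vertices | $v+\min\{N^2V^2,\ \sqrt N\kappa,\ \kappa^{4/3}\}$ | $N\ge2,\ v\ge4,\ V\ge4$ |
| Euclidean | $v+\kappa\sqrt{\log(2\min\{N,\kappa\})}$ | $N\ge9,\ v\ge4$ |
| arbitrary gauges | $v\min\{N\kappa^2,\ \kappa^4\}$ | $N\ge2$, fixed $v\ge4$ |

The first two lines also hold for gauges of asymmetry $\sigma$, with $\sigma\kappa$ in place of $\kappa$. Thus the factor $N^2$ in (1.1) falls to $\sqrt N$, the mixed term falls to $v$, and beyond $N\approx\kappa^{2/3}$ the number of demand points no longer matters. For comparison, a uniform grid gives only $O(v+\kappa^2)$ for norms.

Section 2 recalls the model, and Section 3 shows how a subdivision yields candidates. The main construction is given in Section 4. Sections 5 and 6 treat Euclidean distances and gauges of unbounded asymmetry. The lower bounds are proved in Section 7, and Section 8 lists open questions.

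## 2. The location model – formulation and parameters

The feasible region $S\subset\mathbb R^2$ is compact and is bounded by disjoint simple polygons with $v$ vertices in total. It may be nonconvex or disconnected, and it may have holes. We are given points $a_1,\dots,a_N$ and gauges $\gamma_1,\dots,\gamma_N$, whose unit balls $B_k$ are compact convex sets with the origin in their interior. We write

$$g_k(x)=\gamma_k(x-a_k),\qquad g=(g_1,\dots,g_N),$$

and $\|\cdot\|$ denotes the Euclidean norm. As in [3], the problem is

$$\min_{x\in S}\ F(x):=\Phi(x,g(x)).\tag{2.1}$$

The function $\Phi:\mathbb R^2\times\mathbb R^N_+\to\mathbb R$ is called *admissible* if

1. $\Phi(x,\cdot)$ is componentwise nondecreasing for $x\in S$;
2. $|\Phi(x,u)-\Phi(x,u')|\le L\|u-u'\|$ for $x\in S$ and $u,u'\in\mathbb R^N_+$;
3. $\Phi$ is quasiconcave.

An example is the Weber problem with attraction and repulsion, where $\Phi(x,u)=\sum_k\omega_ku_k-h(x)$ with $\omega\ge0$ and $h$ convex. Further examples are given in [3].

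A finite set $X\subseteq S$ is an *$\varepsilon$-FDS* if $\min_XF\le\inf_SF+\varepsilon$ for every admissible $\Phi$. The candidate sets of [3] are of this kind, since they depend on $\Phi$ only through $L$.

We measure the data by

$$M=\max_{x\in S}\|g(x)\|,\qquad \lambda_k=\max_{x,y\in S}\gamma_k(x-y),\qquad D=\|(\lambda_1,\dots,\lambda_N)\|,$$

and by the asymmetry $\sigma=\max_k\max_{z\ne0}\gamma_k(-z)/\gamma_k(z)$. For $\varepsilon>0$ put

$$\kappa=\max\Big\{1,\frac{LM}{\varepsilon}\Big\},\qquad \rho=\max\Big\{1,\frac{L\min\{D,\sigma M\}}{\varepsilon}\Big\}.\tag{2.2}$$

We have $\rho\le\sigma\kappa$, and in particular $\rho\le\kappa$ for norms. From here on, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Domination results

Let $P$ be a convex polygon. A *gap vector* of $P$ is a vector

$$e=\sum_jt_jg(x_j)-g(x),\qquad x=\sum_jt_jx_j,\tag{3.1}$$

where $x_j\in P$, $t_j\ge0$ and $\sum_jt_j=1$. Convexity gives $e\ge0$. If $0\le g_k-\ell\le\eta$ on $P$ for an affine function $\ell$, then $e_k\le\eta$. We call $P$ *flat* if all its gap vectors satisfy $\|e\|\le\varepsilon/L$.

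The next result is an approximate form of [3, Theorem 1], with a sharper count of the candidates.

**THEOREM 1.** *Let $\varepsilon\ge0$, and let $S$ be covered by flat convex polygons having $E$ sides in total. Let $X$ consist of the vertices of $S$ and, for each side meeting $S$, the first and the last point of $S$ on that side. Then $X$ is an $\varepsilon$-FDS and $|X|\le v+2E$.*

*Proof.* Let $P$ be one of the polygons and $y$ an extreme point of $\operatorname{conv}(S\cap P)$, so that $y\in S\cap P$. If $y$ lies on a side of $P$, it is the first or last point of $S$ on that side. If $y\in\operatorname{int}P$, it is a vertex of $S$, since otherwise it would be the midpoint of a short segment in $S\cap P$. Hence $y\in X$.

Every $x\in S$ is therefore a convex combination $\sum_jt_jx_j$ of points of $X$ lying in one polygon. Let $e$ be the gap vector (3.1). Properties 2 and 3 give

$$F(x)+L\|e\|\ \ge\ \Phi(x,g(x)+e)=\Phi\Big(\sum_jt_j\big(x_j,g(x_j)\big)\Big)\ \ge\ \min_jF(x_j).$$

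Since $L\|e\|\le\varepsilon$, the assertion follows. □

This already removes the mixed term from (1.1).

**COROLLARY 2.** *If every $B_k$ is a polygon with at most $V$ vertices, there is an exact FDS of cardinality $O(v+N^2V^2)$.*

*Proof.* Draw the at most $NV$ lines joining each $a_k$ to the vertices of $a_k+B_k$. They cut a square containing $S$ into polygons with $O(N^2V^2)$ sides in total, and $g$ is affine on each polygon. Apply Theorem 1 with $\varepsilon=0$. □

It remains to find coverings by few flat polygons.

## 4. Finding flat polygons by an auxiliary convex function

We first choose coordinates adapted to $S$, using the classical device of an Auerbach basis. Let $z_1,z_2\in S-S$ maximize $|\det(z_1,z_2)|$, and put

$$\beta_k=\max\{\gamma_k(z_1),\gamma_k(-z_1),\gamma_k(z_2),\gamma_k(-z_2)\}.$$

Clearly $\beta_k\le\lambda_k$. Moreover, $\gamma_k(x-y)\le\gamma_k(x-a_k)+\gamma_k(a_k-y)\le\sigma(g_k(x)+g_k(y))$. Writing $z_1$ and $z_2$ as differences of points of $S$, we see that $\beta$ is bounded componentwise by $\sigma$ times a sum of four vectors $g(x)$ with $x\in S$. Hence

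$$\|\beta\|\le\min\{D,4\sigma M\}\le4\rho\varepsilon/L.\tag{4.1}$$

Take a point of $S$ as origin and $z_1,z_2$ as basis. This change of coordinates does not affect flatness. Cramer's rule shows that $S\subseteq Q:=[-1,1]^2$, and the sublinearity of $\gamma_k$ gives

$$|g_k(x)-g_k(y)|\le\beta_k\|x-y\|_1\qquad(x,y\in\mathbb R^2).\tag{4.2}$$

The first inequality in the following lemma is essentially Dudley's theorem [6] for a weighted sum of the distances. The second is obtained on the same subdivision by adding a quadratic term. Their combination produces the exponent $4/3$.

**LEMMA 3.** *Let $w_k>0$ satisfy $\sum_kw_k\beta_k=1$, and let $m\ge1$ be an integer. Then $Q$ can be subdivided into convex polygons, with $O(m^2)$ sides in total, all of whose gap vectors satisfy*

$$\sum_kw_ke_k\le\frac1{2m^2}\qquad\text{and}\qquad e_k\le\frac{\sqrt2\,\beta_k}{m}\quad(k=1,\dots,N).\tag{4.3}$$

*Proof.* Put

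$$H(x)=\sum_kw_kg_k(x)+\tfrac12\|x\|^2,\qquad Z=\tfrac1m\mathbb Z^2\cap[-2,2]^2.$$

For each $z\in Z$ choose a number $c_z$ with

$$0\le\min_{y\in\mathbb R^2}\big(H(y)-\langle z,y\rangle\big)-c_z\le\frac1{4m^2},\tag{4.4}$$

and let $\ell_z(y)=\langle z,y\rangle+c_z$. Then $\ell_z\le H$.

Let $x\in Q$ and $s\in\partial H(x)$. By (4.2) the subgradients of $\sum_kw_kg_k$ lie in $[-1,1]^2$, so $s\in[-2,2]^2$. Pick $z\in Z$ with $\|s-z\|^2\le1/(2m^2)$. By strong convexity, for all $y$,

$$\begin{aligned}H(y)-\langle z,y\rangle&\ge H(x)-\langle z,x\rangle+\langle s-z,y-x\rangle+\tfrac12\|y-x\|^2\\&\ge H(x)-\langle z,x\rangle-\frac1{4m^2}.\end{aligned}$$

Together with (4.4) this gives $\ell_z(x)\ge H(x)-1/(2m^2)$. Consequently

$$0\le H-\max_{z\in Z}\ell_z\le\frac1{2m^2}\qquad\text{on }Q.\tag{4.5}$$

Subdivide $Q$ into the polygons on which $\max_z\ell_z$ is affine. They are projections of facets of a three-dimensional polyhedron with at most $|Z|+4$ facets. By Euler's formula they have $O(m^2)$ sides in total.

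For a convex combination (3.1) within one polygon, (4.5) yields

$$\sum_kw_ke_k+\frac12\sum_jt_j\|x_j-x\|^2=\sum_jt_jH(x_j)-H(x)\le\frac1{2m^2}.$$

Both terms on the left are nonnegative. This proves the first inequality of (4.3), and also $\sum_jt_j\|x_j-x\|^2\le1/m^2$. By (4.2) and the Cauchy–Schwarz inequality,

$$e_k\le\sqrt2\,\beta_k\sum_jt_j\|x_j-x\|\le\frac{\sqrt2\,\beta_k}m.\qquad\square$$

Two choices of the weights are useful, and the algorithm takes the better one.

**ALGORITHM 1.** *(Input: $S$, $a_k$, $\gamma_k$, $L$, $\varepsilon>0$. Output: an $\varepsilon$-FDS.)*

*Step 0:* Compute $z_1,z_2$ and $\beta$, change coordinates, and set $\rho_0=L\|\beta\|/\varepsilon$.

*Step 1:* If $\rho_0^{4/3}\le\sqrt N\rho_0$, set $w_k=\beta_k/\|\beta\|^2$ and $m=\lceil\rho_0^{2/3}\rceil$. Otherwise set $w_k=1/\sum_j\beta_j$ and $m=\lceil N^{1/4}\rho_0^{1/2}\rceil$.

*Step 2:* Compute numbers $c_z$ satisfying (4.4), and the subdivision of Lemma 3.

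*Step 3:* Output the set $X$ of Theorem 1.

For the running time we count operations on real numbers, and assume an oracle which returns the value and a subgradient of a gauge.

**THEOREM 4.** *For arbitrary gauges, Algorithm 1 returns an $\varepsilon$-FDS of cardinality $O(v+m^2)$, which is*

$$O\big(v+\min\{\sqrt N\rho,\ \rho^{4/3}\}\big).$$

*It uses $O(Nm^2\log 2m)$ gauge calls and $O(m^2(N\log 2m+v)+v^2)$ other operations.*

*Proof.* Let $e$ be a gap vector of one of the polygons. With the first choice of weights, the two inequalities in (4.3) give

$$\|e\|^2\le\frac{\sqrt2}{m}\sum_k\beta_ke_k\le\frac{\|\beta\|^2}{m^3}\le\frac{\varepsilon^2}{L^2}.$$

With the second choice,

$$\|e\|\le\sum_ke_k\le\frac{\sum_k\beta_k}{2m^2}\le\frac{\sqrt N\|\beta\|}{2m^2}\le\frac\varepsilon L.$$

So all polygons are flat and Theorem 1 applies. The bound on $m^2$ follows from $\rho_0\le4\rho$, which is (4.1).

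In Step 0 it suffices to inspect pairs of vertices of $\operatorname{conv}(S-S)$. There are at most $2v$ such vertices, so this takes $O(v^2)$ operations, and $\beta$ takes $4N$ gauge calls.

The minimizer in (4.4) differs from $z$ by a subgradient of $\sum_kw_kg_k$, so it lies in $[-3,3]^2$. On this square the function to be minimized varies by $O(1)$. The ellipsoid method [14] therefore finds a value at most $1/(4m^2)$ above the minimum in $O(\log2m)$ steps, each costing $N$ gauge calls and $O(N)$ operations. Subtracting $1/(4m^2)$ from this value gives $c_z$.

The subdivision is obtained by intersecting $O(m^2)$ half-spaces in $\mathbb R^3$, in time $O(m^2\log2m)$ (see [2]). Step 3 takes $O(v)$ operations per side. □

To compare Theorem 4 with (1.1), recall that [3] uses the sandwich bound $V\ge\sqrt{8R/\delta}$. Here $R$ is the largest perimeter of a unit ball and $\delta=\varepsilon/(LM-\varepsilon)$. A Hausdorff error $\delta$ is used there as a relative error $\delta$, which is justified when the $B_k$ contain the Euclidean unit disc. We adopt this normalization.

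**COROLLARY 5.** *Suppose that every $B_k$ contains the unit disc, that $LM\ge2\varepsilon$, and that $V\ge\sqrt{8R/\delta}$. Then (1.1) can be replaced by*

$$O\big(v+\min\{\sqrt N\,V^2,\ V^{8/3}\}\big).$$

*Proof.* Each $B_k$ has diameter at most $R/2$, so $\gamma_k(-z)\le\|z\|\le(R/2)\gamma_k(z)$. Thus $\sigma\le R/2$. Since $1/\delta\ge\kappa/2$, we obtain $V^2\ge4R\kappa\ge8\sigma\kappa\ge8\rho$. □

## 5. Finding flat polygons by a quadtree

The Euclidean case is singled out in [3, Section 6] as a topic for further work. Here the dependence on $N$ almost disappears.

**THEOREM 6.** *If every $\gamma_k$ is a positive multiple of the Euclidean norm, there is an $\varepsilon$-FDS of cardinality*

$$O\Big(v+\rho\sqrt{\log(2\min\{N,\rho\})}\Big).$$

*Proof.* After a similarity transformation, $S$ has diameter $1$ and lies in $I=[0,1]^2$. Then $g_k(x)=\lambda_k\|x-a_k\|$. The triangle inequality for a diametral pair of points gives $D\le2M$, and hence $D\le2\rho\varepsilon/L$. Put $\mu_k=\lambda_k^2/D^2$, so that $\sum_k\mu_k=1$, and define

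$$U_h(x)=\Big(\sum_k\frac{\mu_k}{h^2+\|x-a_k\|^2}\Big)^{1/2}\qquad(h>0).$$

If $x$ and $y$ lie in a square of side $h$, then $h^2+\|y-a_k\|^2\le5(h^2+\|x-a_k\|^2)$. Therefore

$$U_h(x)\le\sqrt5\,U_h(y).\tag{5.1}$$

Consider a gap vector (3.1) of a square with side $h$ and centre $c$, and put $r=\|x-a_k\|$. We have $e_k\le\sqrt2\lambda_kh$. If $r>0$, then

$$\|x_j-a_k\|\le\frac{r^2+\|x_j-a_k\|^2}{2r}=r+\frac{\langle x-a_k,x_j-x\rangle}{r}+\frac{\|x_j-x\|^2}{2r},$$

and averaging gives $e_k\le\lambda_kh^2/r$. So in all cases $e_k^2(h^2+r^2)\le3\lambda_k^2h^4$. By (5.1),

$$\|e\|\le\sqrt3\,Dh^2U_h(x)\le4Dh^2U_h(c).$$

Starting with $I$, split a square into four equal squares whenever $8\rho h^2U_h(c)>1$. Since $U_h\le1/h$, only squares with $h>\eta:=1/(8\rho)$ are split. The process therefore stops, and the final squares are flat.

Suppose that $I$ is split. Let $P$ be a final square, whose parent has side $h$ and centre $c$. For $y\in P$,

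$$U_\eta(y)\ge U_h(y)\ge\frac{U_h(c)}{\sqrt5}>\frac1{8\sqrt5\,\rho h^2}.$$

As $P$ has area $h^2/4$, it follows that $\int_PU_\eta>1/(72\rho)$. Hence there are at most $1+72\rho\int_IU_\eta$ final squares.

We bound the integral in two ways. For every point $a$ and $0<t\le1$, polar coordinates give

$$\int_{\{y\in I:\ \|y-a\|\ge t\}}\frac{dy}{\|y-a\|^2}\le1+2\pi\log\frac1t.\tag{5.2}$$

First take $t=\eta$. The disc of radius $\eta$ around $a_k$ contributes at most $\pi\mu_k$ through the $k$-th term of $U_\eta^2$. By Cauchy–Schwarz,

$$\int_IU_\eta\le\big(1+\pi+2\pi\log8\rho\big)^{1/2}.$$

Next take $t=1/N$, and use

$$U_\eta(y)\le\sum_{k:\ \|y-a_k\|<t}\frac1{\|y-a_k\|}+\Big(\sum_{k:\ \|y-a_k\|\ge t}\frac{\mu_k}{\|y-a_k\|^2}\Big)^{1/2}.$$

The first term has integral at most $2\pi Nt=2\pi$. By (5.2) and Cauchy–Schwarz, the second has integral at most $(1+2\pi\log N)^{1/2}$. Taking the smaller of the two bounds and applying Theorem 1 completes the proof. □

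## 6. Finding flat polygons by cuttings

Both $\rho$ and the number $V$ in (1.1) may be arbitrarily large for given $\kappa$, if the gauges are very asymmetric. To obtain a bound free of their shapes, we use the weighted cutting theorem [4, 12]:

*Given finitely many lines with positive weights of total $W$, and $r\ge1$, the plane can be subdivided into $O(r^2)$ possibly unbounded triangles such that the lines meeting the interior of any one triangle have total weight at most $W/r$.*

**THEOREM 7.** *For arbitrary gauges there is an $\varepsilon$-FDS of cardinality $O(v\min\{N\kappa^2,\kappa^4\})$.*

*Proof.* Triangulate $S$ into $O(v)$ triangles. Fix one of them, $T$, and an integer $r\ge1$. Put $M_k=\max_Tg_k$. Each maximum is attained at a vertex of $T$, so $\sum_kM_k^2\le3M^2$.

Call a side $s$ of $T$ *far* from $a_k$ if $a_k$ lies in the open half-plane bounded by the line of $s$ which contains $\operatorname{int}T$. On $s$ the convex function $g_k$ has total variation at most $2M_k$. We can thus mark at most $2r-1$ inner points of $s$ so that $g_k$ varies by at most $M_k/r$ on each resulting segment. Let $\mathcal L_k$ be the multiset containing, for every far side, the lines from $a_k$ to its marks and $r$ copies of each of the two lines from $a_k$ to its endpoints. Then $|\mathcal L_k|\le12r$.

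Let $P\subseteq T$ be a convex polygon whose interior is nonempty and meets $n_k$ lines of $\mathcal L_k$. We claim that its gap vectors satisfy

$$e_k\le M_k\qquad\text{and}\qquad e_k\le(n_k+1)M_k/r.\tag{6.1}$$

The first inequality is clear, and it implies the second if $n_k\ge r$. Let $n_k<r$, so that no endpoint line meets $\operatorname{int}P$. A ray from $a_k$ through a point of $\operatorname{int}P$ leaves $T$ through a far side $s$. As $\operatorname{int}P$ avoids both endpoint lines of $s$, the polygon $P$ lies in $\operatorname{conv}(\{a_k\}\cup s)$.

The central projection of $\operatorname{int}P$ from $a_k$ onto $s$ is an interval with at most $n_k$ marks. On this interval $g_k$ takes values in $[\alpha,\alpha+(n_k+1)M_k/r]$ for some $\alpha$. Let $\psi$ be the affine function equal to $0$ at $a_k$ and to $1$ on $s$. By homogeneity of $\gamma_k$, we have $0\le g_k-\alpha\psi\le(n_k+1)M_k/r$ on $P$. This proves (6.1).

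Give each line of $\mathcal L_k$ a weight $w_k>0$, apply the cutting theorem, and intersect its triangles with $T$. This covers $T$ by $O(r^2)$ polygons with at most six sides each. For each of them $\sum_kw_kn_k\le12\sum_kw_k$, and so

$$\sum_k\frac{w_ke_k}{M_k}\le\frac{13}r\sum_kw_k.$$

The choice $w_k=M_k^2$ gives $\|e\|^2\le\sum_kM_ke_k\le39M^2/r$. The choice $w_k=M_k$ gives $\|e\|\le\sum_ke_k\le23\sqrt N M/r$. Hence, for one of the two choices, $r=\lceil\min\{39\kappa^2,23\sqrt N\kappa\}\rceil$ makes all polygons flat. Now apply Theorem 1. □

## 7. Lower bounds

We allow an algorithm to know $S$, $a_k$, $\gamma_k$, $L$ and $\varepsilon$, and to query $\Phi$ adaptively at arbitrary points of $\mathbb R^2\times\mathbb R^N_+$. The oracle is *local*: two functions which agree near the query point give the same answer. This covers values and derivatives. The algorithm may be randomized. For every admissible $\Phi$ it must return an $\varepsilon$-optimal point with probability at least $1/2$.

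Functions $f_1,\dots,f_n$, where $n\ge2$, form a *test family* if

1. $f_i(x)=A_i(x,g(x))$ on $S$, where $A_i(x,u)=\langle c_i,x\rangle+\langle w_i,u\rangle+b_i$ with $w_i\ge0$ and $\|w_i\|\le L/2$;
2. each $f_i$ has a zero in $S$;
3. $f_i+f_j\ge5\varepsilon$ on $S$ whenever $i\ne j$.

The next proof adapts the standard hidden-bump argument [14]. The pairwise sums are included so that queries outside the graph of $g$ give no advantage.

**LEMMA 8.** *If there is a test family with $n$ members, then every $\varepsilon$-FDS has at least $n$ points, and every algorithm needs at least $n/2-1$ queries in the worst case.*

*Proof.* Define

$$\Phi_0=\min\Big\{2\varepsilon,\ \min_{i\ne j}(A_i+A_j-3\varepsilon)\Big\},\qquad\Phi_i=\min\{\Phi_0,A_i\}.$$

These functions are concave and admissible. On $S$ the objective belonging to $\Phi_i$ equals $\min\{2\varepsilon,f_i\}$, so its $\varepsilon$-optimal points satisfy $f_i\le\varepsilon$. No point is $\varepsilon$-optimal for two indices, which proves the first assertion.

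The closed sets $W_i=\{A_i\le\Phi_0\}$ are pairwise disjoint. Indeed, on $W_i\cap W_j$ we would have $A_i\le A_i+A_j-3\varepsilon$, hence $A_j\ge3\varepsilon$, although $A_j\le\Phi_0\le2\varepsilon$. Near any point outside $W_i$, the functions $\Phi_i$ and $\Phi_0$ agree.

Suppose that the algorithm makes at most $\nu$ queries. Fix its random choices and run it on $\Phi_0$. The queries meet at most $\nu$ of the sets $W_i$. For all other $i$ the run on $\Phi_i$ is identical, and its output is correct for at most one of them. Averaging over $i$ and over the random choices gives $(\nu+1)/n\ge1/2$. □

Two of our test families come from grids of lines. Write $x^*=(x_2,x_1)$, and number the demand points from $0$.

**LEMMA 9.** *Let $K,q\ge1$ be integers with $m=Kq\ge2$, let $S=S^*$, and let $\alpha,\eta>0$. Suppose that affine functions $\ell_0,\dots,\ell_{m-1}$ and distances $g_0,\dots,g_{2K-1}$ satisfy the following conditions.*

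*(i) For $i<j$ we have $\ell_i\ge\ell_j$ and $|\ell_i|+|\ell_j|\ge\eta$ on $S$.*

*(ii) For all $i,j$ some $x\in S$ satisfies $\ell_i(x)=\ell_j(x^*)=0$.*

*(iii) For $0\le k<K$, the function $g_k-\alpha\sum_{i\equiv k\ (\mathrm{mod}\ K)}|\ell_i|$ is affine on $S$, and $g_{K+k}(x)=g_k(x^*)$.*

*If all gauges are multiplied by $\theta=20\varepsilon/(L\alpha\eta)$, there is a test family with $m^2$ members.*

*Proof.* With congruences taken modulo $K$, put

$$\varphi_i=\alpha\Big(|\ell_i|+\sum_{j\equiv i,\ j<i}(|\ell_j|-\ell_j)+\sum_{j\equiv i,\ j>i}(|\ell_j|+\ell_j)\Big).$$

By (iii), $\varphi_i$ differs on $S$ by an affine function from the distance $g_k$ with $0\le k<K$ and $k\equiv i$. We have $\varphi_i\ge\alpha|\ell_i|$. By (i), $\varphi_i$ vanishes at the zeros of $\ell_i$ in $S$. Define

$$f_{ij}(x)=\frac{L\theta}4\big(\varphi_i(x)+\varphi_j(x^*)\big).$$

This function gives weight $L/4$ to two of the rescaled distances, and it has a zero in $S$ by (ii). By (i), the sum of two different members is at least $L\theta\alpha\eta/4=5\varepsilon$. □

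**THEOREM 10.** *Let $N\ge2$, $v\ge4$, $\tau\ge1$ and $L,\varepsilon>0$. In each case below there are data, with at most $N$ demand points and at most $v$ vertices, for which both the cardinality of every $\varepsilon$-FDS and the worst-case number of queries of every algorithm obey the stated bound.*

*(a) For $V\ge4$, with a common polygonal norm having at most $V$ vertices and $\max\{D,M\}\le\tau\varepsilon/L$:*

$$\Omega\big(v+\min\{N^2V^2,\ \sqrt N\tau,\ \tau^{4/3}\}\big).$$

*(b) For $N\ge9$, with a common multiple of the Euclidean norm and $\max\{D,M\}\le\tau\varepsilon/L$:*

$$\Omega\Big(v+\tau\sqrt{\log(2\min\{N,\tau\})}\Big).$$

*(c) With polyhedral gauges and $M\le\tau\varepsilon/L$:*

$$\Omega\big(v+\min\{N\tau^2,\ \tau^4\}\big).$$

*Proof.* The larger of two numbers is at least half their sum, so the two terms of each bound may be realized by different data. By Lemma 8 it suffices to construct test families.

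For the term $v$, let $S$ be a regular $v$-gon. Take one demand point and a sufficiently small multiple of the rectilinear or Euclidean norm. For each vertex choose an affine function which is nonnegative on $S$ and vanishes there only at that vertex. Large multiples of these functions form a test family with $w_i=0$.

This also settles all cases in which the second term is bounded by an absolute constant. We may therefore assume that $\tau$ is large, and disregard the case $Kq=1$ below.

**(a)** Let $S=[0,2]^2$ and $m=Kq$. For $0\le k<K$ put $a_k=(k/m,-2)$ and $a_{K+k}=a_k^*$. With $s_j=j/(2q)$, define the norm

$$\gamma(z)=\frac1q\sum_{j=0}^{q-1}\big(|z_1-s_jz_2|+|z_2-s_jz_1|\big).$$

It satisfies $\gamma(z^*)=\gamma(z)$, and its unit ball has at most $4q$ vertices. For $x\in S$, $k<K$ and $z=x-a_k$, we have $z_2-s_jz_1>0$ and

$$z_1-s_jz_2=x_1-\frac{jK+k}m-s_jx_2=:\ell_{jK+k}(x).$$

Thus (iii) holds with $\alpha=1/q$. Since $\ell_i-\ell_{i'}\ge1/m$ on $S$ for $i<i'$, condition (i) holds with $\eta=1/m$. For $i=jK+k$ and $i'=j'K+k'$, the contraction

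$$x\mapsto\big(i/m+s_jx_2,\ i'/m+s_{j'}x_1\big)$$

maps $S$ into itself. Its fixed point proves (ii).

Lemma 9 gives $K^2q^2$ test functions, with $\theta=20Kq^2\varepsilon/L$. Since $\gamma(z)\le\frac32\|z\|_1$, the unscaled values of $g_k$ on $S$ and of $\lambda_k$ are at most $9$. After scaling,

$$\max\{D,M\}\le9\theta\sqrt{2K}\le255K^{3/2}q^2\varepsilon/L.$$

Put $\tau_1=\tau/255\ge1$, and choose

$$K=\big\lfloor\min\{N/2,\ \tau_1^{2/3}\}\big\rfloor,\qquad q=\big\lfloor\min\{V/4,\ \tau_1^{1/2}K^{-3/4}\}\big\rfloor.$$

Both integers are positive, and all restrictions on the data are met. If $N/2\ge\tau_1^{2/3}$, then $K^2q^2\ge\tau_1^{4/3}/4$. Otherwise $K\ge N/4$, and

$$K^2q^2\ge\tfrac14\min\{K^2V^2/16,\ \sqrt K\tau_1\}=\Omega\big(\min\{N^2V^2,\sqrt N\tau\}\big).$$

**(b)** Let $S=[-\frac12,K-\frac12]^2$, and take the $9K^2$ points of $\{-K,\dots,2K-1\}^2$ as demand points. Put $Y=\{y\in\mathbb Z^2:1\le\|y\|_\infty\le K\}$. There are $8r$ lattice points with $\|y\|_\infty=r$, so

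$$\Lambda:=\sum_{y\in Y}\|y\|^{-2}\ge\sum_{r=1}^K\frac4r\ge4\log(K+1)>1.$$

For $z\in S$ choose $b\in\{0,\dots,K-1\}^2$ with $\|z-b\|\le1$. Each $b+y$ with $y\in Y$ is a demand point. Write $p_y=z-b-y=\|p_y\|u_y$ with a unit vector $u_y$, and define

$$\Delta_y(x)=\|x-b-y\|-\langle u_y,x-b-y\rangle.$$

This function is convex and nonnegative, and it vanishes at $z$.

Let $x=z+\xi$ with $\|\xi\|\le1$. Then $\|p_y\|\le2\|y\|$ and $\|p_y+\xi\|\le3\|y\|$. Hence

$$6\|y\|\,\Delta_y(x)\ge\|p_y+\xi\|^2-\langle u_y,p_y+\xi\rangle^2=\det(u_y,\xi)^2\ge\frac{\det(p_y,\xi)^2}{4\|y\|^2}.$$

The set $Y$ splits into orbits of size four under rotation by right angles. Over the orbit of $y$, the numbers $\det(p_y,\xi)^2$ sum to

$$4\det(z-b,\xi)^2+2\|y\|^2\|\xi\|^2\ge2\|y\|^2\|\xi\|^2.$$

It follows that

$$\sum_{y\in Y}\frac{\Delta_y(x)}{\|y\|}\ge\frac{\Lambda\|\xi\|^2}{48}.\tag{7.1}$$

For an integer $q\ge1$, use the norm $\theta\|\cdot\|$ with $\theta=1920q^2\varepsilon/(L\sqrt\Lambda)$, and put

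$$f_z=\frac{L\theta}{2\sqrt\Lambda}\sum_{y\in Y}\frac{\Delta_y}{\|y\|}.$$

Its weight vector is nonnegative and has length $L/2$. By (7.1), $f_z\ge5\varepsilon$ on the circle of radius $1/(2q)$ around $z$. By convexity and $f_z(z)=0$, the same holds outside this circle. Letting $z$ run through a square grid of mesh $1/q$ in $S$ therefore gives a test family with at least $K^2q^2$ members.

All distances that enter $D$ and $M$ are at most $3K\theta$. Thus

$$\max\{D,M\}\le9K^2\theta=\frac{17280K^2q^2}{\sqrt\Lambda}\cdot\frac\varepsilon L.$$

Put $\tau_2=\tau/17280\ge1$, and choose

$$K=\big\lfloor\min\{N/9,\ \tau_2\}^{1/2}\big\rfloor,\qquad q=\big\lfloor(\tau_2\sqrt\Lambda)^{1/2}/K\big\rfloor.$$

Both integers are positive, the restrictions are met, and $K^2q^2\ge\tau_2\sqrt\Lambda/4$. Finally, $\Lambda\ge4\log(K+1)=\Omega(\log(2\min\{N,\tau\}))$.

**(c)** Let $S=[0,1]^2$ and $m=Kq$. For $0\le k<K$ put $a_k=(0,2)$ and

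$$\gamma_k(z)=\|z\|_1+\frac1q\sum_{0\le i<m,\ i\equiv k\ (\mathrm{mod}\ K)}\max\{0,\,-z_2-2^{i+1}z_1\}.$$

Put also $a_{K+k}=(2,0)$ and $\gamma_{K+k}(z)=\gamma_k(z^*)$. (The model allows demand points to coincide.) Let $\ell_i(x)=2-x_2-2^{i+1}x_1$.

The function $\|x-a_k\|_1$ is affine on $S$, and $\max\{0,\ell\}=(|\ell|+\ell)/2$. So (iii) holds with $\alpha=1/(2q)$. For $i<j$ we have on $S$

$$\ell_i\ge\ell_j,\qquad \ell_i-2^{i-j}\ell_j=(1-2^{i-j})(2-x_2)\ge\tfrac12,$$

which gives (i) with $\eta=1/2$. The contraction $x\mapsto(2^{-i-1}(2-x_2),\,2^{-j-1}(2-x_1))$ maps $S$ into itself, which gives (ii).

Lemma 9 yields $K^2q^2$ test functions, with $\theta=80q\varepsilon/L$. The unscaled distances are at most $5$ on $S$, so after scaling

$$M\le5\theta\sqrt{2K}\le566\sqrt K\,q\,\varepsilon/L.$$

With $\tau_3=\tau/566\ge1$, choose $K=\lfloor\min\{N/2,\tau_3^2\}\rfloor$ and $q=\lfloor\tau_3/\sqrt K\rfloor$. The restrictions are met, and

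$$K^2q^2\ge K\tau_3^2/4=\Omega\big(\min\{N\tau^2,\tau^4\}\big).\qquad\square$$

Part (a) matches the combination of Corollary 2 and Theorem 4. Taking $V$ large, it matches Theorem 4 alone. Taking $V=4$, it shows that the rectilinear norm already requires order $\tau^{4/3}$ once $N\ge\tau^{2/3}$. Part (b) matches Theorem 6. Part (c) matches Theorem 7 for fixed $v$, and shows that $\rho$ cannot be replaced by $\kappa$ in Theorem 4 when the asymmetry is unbounded.

## 8. Conclusion and future research topics

We have determined the worst-case order of the smallest $\varepsilon$-FDS in the model of [3] for arbitrary norms, polygonal norms and Euclidean distances, in the ranges stated in Theorem 10. Inspecting such a set takes one evaluation of $\Phi$ per candidate. Hence, in the worst case, no adaptive method that learns $\Phi$ only through local queries can save more than a constant factor in the number of evaluations. This does not exclude faster methods for particular, explicitly given objectives.

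For gauges of unbounded asymmetry, the dependence on $N$ and $\kappa$ is settled for fixed $v$, but the joint dependence on $v$ remains open. It would also be of interest to find the optimal orders in higher dimensions and for the multifacility models of [10, 11].
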